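\documentclass[aps,prl,onecolumn,amsmath,amssymb]{revtex4-2}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\GLS}{\mathrm{GLS}}

\begin{document}
\title{Detectability limits of scaling laws with unknown deviation dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
How finely a panel of $m$ systems observed at $T$ times can resolve a scaling exponent is known when the covariance of the deviations from the scaling law is given. In practice this covariance must be learned from the same panel. Here we determine what that costs. For deviations whose spectrum is comparable to a Hurst law, with no smoothness assumed, we construct an estimator that reaches the known-covariance limit up to a factor $1+O(\ln T/m)$ for all size trajectories, and we prove that no method improves this order. If the deviations are known only to have stationary increments, the limit is asymptotically larger by the factor $(1-T/2m)^{-1/2}$ for every set of trajectories, and no resolution can be guaranteed once $T\geq 2m+3$.
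\end{abstract}

\maketitle

Theories of organisms and cities predict power laws between size and output, and rival theories may differ by only a few hundredths in the exponent~\cite{West,Bettencourt}. Kirkley~\cite{Kirkley} recently showed that a panel with free prefactors and Gaussian deviations separates two exponents at $z$ standard errors only if they differ by $z/\sqrt{\cS}$, where $\cS$ measures the changes in size against the covariance of the deviations. The generalized least-squares (GLS) fit reaches this limit, but it takes the full covariance matrix as an input. The result therefore leaves open whether an analyst who has only the data can reach it.

Estimated GLS weights have a long history. They are asymptotically efficient for a time series with a sufficiently regular spectrum and regular regressors~\cite{Hannan,Hidalgo}, and for panels with fixed $T$~\cite{Kiefer}, while banding handles long panels with decaying correlations~\cite{Bai}. In signal detection, learning an unstructured covariance costs a fraction of about $T/m$ of the signal-to-noise ratio~\cite{RMB,Kelly}. Time-reversal symmetry roughly halves this cost~\cite{Nitzberg}, and simulations suggest that stationarity can reduce it further~\cite{Fuhrmann}. Local minimax bounds on the cost exist for fixed parametric models~\cite{Cheng}. Stationary covariances can also be estimated from few samples with error small relative to their largest eigenvalue~\cite{Eldar}, but this does not control the inverse that GLS requires. We know of no earlier result that gives the cost uniformly in the record length, the size trajectories and a class of nonsmooth spectra.

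Here we remove the assumption of known covariance from the resolution limit. For a class of spectra that covers both dynamical regimes of Ref.~\cite{Kirkley}, the limit is attainable for all trajectories if and only if $m/\ln T\to\infty$. Over all stationary spectra, we find the limit with its exact constant.

\textit{Model.---}The log outputs and log sizes of systems $i=1,\dots,m$ at times $t=1,\dots,T$ obey $y_{it}=c_i+\beta x_{it}+\xi_{it}$. The systems are independent, the sizes are fixed, and the prefactors $c_i$ and initial deviations $\xi_{i1}$ are arbitrary. Let $n=T-1$, and collect the increments of $y$, $x$ and $\xi$ in vectors $Y_i,X_i,\eta_i\in\mathbb{R}^n$ with entries indexed by $0,\dots,n-1$. Then
\begin{align}
Y_i=\beta X_i+\eta_i,\qquad \E\eta_i=0,\qquad
\Gamma_{tt'}=\E\,\eta_{it}\eta_{it'}=\int_{-\pi}^{\pi}e^{i(t-t')\omega}P(\omega)\frac{d\omega}{2\pi},
\end{align}
with an unknown even spectral density $P$. We write $X\neq0$ for the matrix with rows $X_i^\top$. The information and the GLS estimator of Ref.~\cite{Kirkley} are
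\begin{align}
\cS=\sum_iX_i^\top\Gamma^{-1}X_i,\qquad
\hat\beta_{\GLS}=\cS^{-1}\sum_iX_i^\top\Gamma^{-1}Y_i .
\end{align}

Let $\cF_\infty$ be the class of all nonzero spectra. We call a spectrum \emph{$\Lambda$-flat}, and write $P\in\cF_\Lambda$, if its arithmetic and geometric means over every arc $I$ of frequencies satisfy
\begin{align}\label{eq:flat}
\langle P\rangle_I\leq\Lambda\exp\langle\ln P\rangle_I .
\end{align}
This is the $A_\infty$ condition of harmonic analysis~\cite{Hruscev}. Every power law $|\omega|^{1-2H}$ with $H<1$ is flat for some $\Lambda$. Multiplication by any measurable function between $1/M$ and $M$ raises $\Lambda$ by a factor of at most $M^2$. Sums of $\Lambda$-flat spectra are $\Lambda$-flat, because the geometric mean is superadditive. The class thus contains fractional Brownian deviations ($0<H<1$), stationary deviations with a spectrum bounded above and below ($H=-1/2$ in this convention), and a random walk plus white noise in any proportion.

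\textit{The resolution limit.---}Take Gaussian deviations, and fix $z>0$ and the level $\alpha=\Phi(-z)$. We say that a test \emph{resolves} $h>0$ over a class $\cF$ if, for every $P\in\cF$, it rejects with probability at most $\alpha$ when $\beta=\beta_0$ and at least $1/2$ when $\beta=\beta_0+h/\sqrt{\cS}$. Let $z^*(X,\cF)$ be the infimum of the values $h$ that some test resolves. The resolution limit is then
\begin{align}
\delta\beta_{\min}=z^*(X,\cF)/\sqrt{\cS}.
\end{align}
For a single known spectrum $z^*=z$, which is the limit of Ref.~\cite{Kirkley}. Our main result gives the order of the excess over this value.

\medskip\noindent\textbf{Theorem 1.} \emph{For each $\Lambda>1$ there are constants $c,C>0$, depending only on $\Lambda$ and $z$, such that for all $T\geq9$:}

\emph{(a) If $m\geq C\ln T$, then for every $X$,}
\begin{align}\label{eq:upper}
z^*(X,\cF_\Lambda)\leq z+C\,\frac{\ln T}{m}.
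\end{align}

\emph{(b) If the sizes change only between the first two observations, then for every $m$,}
\begin{align}\label{eq:lower}
z^*(X,\cF_\Lambda)\geq z+c\,\min\Big\{1,\frac{\ln T}{m}\Big\}.
\end{align}

The logarithm comes from the longest lags. Each system contains $k$ pairs of increments at lag $n-k$, so the covariance at that lag can be learned with variance of order $1/(mk)$. An increment at the start of the record is exposed to all of these errors, and their sum is of order $\ln T/m$. The spectra that prove Eq.~\eqref{eq:lower} lie uniformly close to that of a random walk (SM Sec.~\ref{app:lower}).

The bound \eqref{eq:upper} is reached by an explicit estimator, which also tracks the GLS fit for non-Gaussian deviations. We then require only that
\begin{align}\label{eq:moment}
\Var(\eta_i^\top A\eta_i)\leq\kappa\,\tr(A\Gamma A^\top\Gamma)\quad\text{for all real matrices }A .
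\end{align}
Gaussian increments satisfy this with $\kappa=2$. Linear processes with independent innovations of bounded kurtosis satisfy it with a finite $\kappa$.

\medskip\noindent\textbf{Theorem 2.} \emph{There are statistics $\hat\beta$ and $\hat\cS$, computed from the panel and the bounds $\Lambda,\kappa$ alone, such that for all $m$, $T\geq9$, $X$, $\beta$ and $P\in\cF_\Lambda$, under Eq.~\eqref{eq:moment},}
\begin{align}\label{eq:est}
\E\min\Big\{1,\ \sqrt{\cS}\,|\hat\beta-\hat\beta_{\GLS}|+|\hat\cS/\cS-1|\Big\}\leq C(\Lambda,\kappa)\sqrt{\frac{\ln T}{m}} .
\end{align}

Both the exponent and its error bar are therefore asymptotically those of the known-covariance fit whenever $\ln T=o(m)$. The construction averages the sample covariance along its diagonals in smooth blocks that shrink toward the corners of the matrix, and inverts the result relative to a rough estimate of the spectrum (SM Sec.~\ref{app:upper}).

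\textit{Unrestricted dynamics.---}Without a bound on flatness, the number of systems required rises from order $\ln T$ to order $T$, whatever the trajectories.

\medskip\noindent\textbf{Theorem 3.} \emph{Let $m\to\infty$ with $T/2m\to\gamma\in[0,\infty]$. For every sequence of trajectories $X$,}
\begin{align}\label{eq:all}
z^*(X,\cF_\infty)\longrightarrow
\begin{cases} z/\sqrt{1-\gamma}, & \gamma<1,\\ \infty, & \gamma\geq1.\end{cases}
\end{align}
\emph{Moreover, $z^*(X,\cF_\infty)=\infty$ for every $m$ and every $T\geq2m+3$.}
\medskip

The test that attains Eq.~\eqref{eq:all} uses only time-reversal symmetry. In the worst case, then, stationarity is worth no more than that symmetry, although it leaves only $n$ unknown covariance parameters. The hardest deviations are nearly deterministic superpositions of oscillations (SM Sec.~\ref{app:all}). At the dimensions $m=381$, $T=51$ of the US income panel of Ref.~\cite{Kirkley}, the limiting formula raises $\delta\beta_{\min}$ by about $3.5\%$.

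\textit{Hurst exponents.---}The same tools give the growth of $\cS$ with record length. Suppose $P(\omega)\asymp|\omega|^{1-2H_\xi}$, where $\asymp$ denotes equality up to bounded factors. Let the size increments be a drift $g$ plus a centered stationary process with spectrum $\asymp\sigma_g^2|\omega|^{1-2H_x}$, with $H_x,H_\xi<1$. Averaging over the sizes (SM Sec.~\ref{app:poly}),
\begin{align}\label{eq:hurst}
\E\,\cS\asymp m\,g^2T^{2-2H_\xi}+m\,\sigma_g^2\times
\begin{cases}
T, & H_x-H_\xi<1/2,\\
T\ln T, & H_x-H_\xi=1/2,\\
T^{2(H_x-H_\xi)}, & H_x-H_\xi>1/2.
\end{cases}
\end{align}
This contains the orders of both regimes of Ref.~\cite{Kirkley}. The nonstationary law given there was derived for independent size steps, and its independence of $H_x$ does not extend to $H_x-H_\xi\geq1/2$. This threshold is familiar from fractional cointegration~\cite{Hualde}.

\textit{Conclusion.---}The resolution limit of a scaling exponent can be reached without knowing the deviation dynamics, at a relative cost of order $\ln T/m$ for flat spectra, and this order is optimal. We have kept the assumptions of exogenous sizes and a covariance common to all systems, and we have not optimized the constants in Theorems 1 and 2. It remains open whether steady growth needs the logarithm, and how the constants depend on $\Lambda$ between the settings of Theorems 1 and 3.

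\clearpage
\appendix
\setcounter{secnumdepth}{3}
\begin{center}
\textbf{\large Supplemental Material for:\\ Detectability limits of scaling laws with unknown deviation dynamics}
\end{center}

Constants $c,C$ depend only on $\Lambda,\kappa,z$ and may change from line to line. Integrals over the circle are taken against $d\omega/2\pi$. We identify a vector $w$ with the polynomial $w(\zeta)=\sum_tw_t\zeta^t$, write $|w|$ for the Euclidean norm of a vector, and set
\begin{align}
\|w\|^2=\int|w(e^{i\omega})|^2P,\qquad \|v\|_*^2=v^\top\Gamma^{-1}v,\qquad \|A\|_\Gamma^2=\tr(A\Gamma A^\top\Gamma).
\end{align}
On $\mathbb{R}^n$ we have $\|w\|^2=w^\top\Gamma w$. Shifting or reversing the coefficients preserves this norm. The Fej\'er kernel is $F_K(\omega)=K^{-1}|\sum_{s=0}^{K-1}e^{is\omega}|^2$. In the lower bounds we take $c_i=-\beta x_{i1}$ and $\xi_{i1}=0$, so that the data consist of the increments alone.

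\section{Polynomial estimates for flat spectra}\label{app:poly}

\subsection{Smooth cutoffs}

Let $P\in\cF_\Lambda$. For $L\geq1/2$, let $P_L(\omega)$ be the mean of $P$ over the arc of length $1/L$ centered at $\omega$. Fix an even smooth function $\chi$ that equals $1$ on $[0,2/5]$, vanishes on $[3/5,\infty)$, and satisfies $\chi(v)+\chi(1-v)=1$ on $[0,1]$. Put $\chi_L(t)=\chi(t/L)$ and $\phi_L=\chi_L-\chi_{L/2}$. These act on polynomials by multiplying coefficients.

The next lemma consists of versions of known weighted inequalities~\cite{Mastroianni,Stromberg}. We prove it in the form we need.

\medskip\noindent\textbf{Lemma 1.} \emph{For every polynomial $w$,}
\begin{align}\label{eq:LP}
\|\chi_Lw\|\leq C\|w\|,\qquad \sum_{j\geq0}\|\phi_{2^jL}w\|^2\leq C\|w\|^2,
\end{align}
\emph{where $L\geq1$ in the second bound. If $\deg w\leq L$, then}
\begin{align}\label{eq:MT}
\int|w|^2P_L\asymp\|w\|^2,\qquad |w(e^{i\omega})|^2\leq\frac{CL}{P_L(\omega)}\|w\|^2 .
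\end{align}

\noindent\emph{Proof.} On an arc $I$ let $u=\ln P-\langle\ln P\rangle_I$. Flatness gives $\langle e^u\rangle_I\leq\Lambda$, so $\langle|u|\rangle_I=2\langle u_+\rangle_I\leq2\Lambda$. Thus $\ln P$ has bounded mean oscillation. Let $Q$ be the outer function in the Hardy space $\mathcal{H}^2$ with $|Q|^2=P$ on the circle, so that $\ln|Q|^2$ is the Poisson integral of $\ln P$. We use three standard consequences of bounded mean oscillation~\cite[Chaps.~II and VI]{Garnett}:
\begin{itemize}
\item The means of $\ln P$ over two arcs of length $1/L$ at distance $d$ differ by at most $C\ln(2+Ld)$.
\item Its Poisson integral at $re^{i\omega}$ is within $C$ of its mean over an arc centered at $\omega$ of length comparable to $1-r$.
\item For $g\in\mathcal{H}^2$, the Carleson measure bound $\int_{|\zeta|<1}|gQ'/Q|^2(1-|\zeta|)\,dA\leq C\|g\|_{\mathcal{H}^2}^2$ holds.
\end{itemize}
The first two facts, Eq.~\eqref{eq:flat} and Jensen's inequality give
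\begin{align}\label{eq:slow}
P_L(\omega')\leq C(1+L|\omega-\omega'|)^CP_L(\omega),\qquad
|Q(re^{i\omega})|^2\asymp P_L(\omega)\quad(e^{-2/L}\leq r\leq e^{-1/L}).
\end{align}

Let $a$ be smooth and supported in $[-2,2]$. Multiplying coefficients by $a(t/L)$ is convolution with a kernel $k$ satisfying $|k(\omega)|\leq C_NL(1+L|\omega|)^{-N}$ for every $N$. By Cauchy--Schwarz, $|k*v|^2\leq C|k|*|v|^2$. Equation~\eqref{eq:slow} then gives
\begin{align}\label{eq:smooth}
\int|k*v|^2(P+P_L)\leq C\int|v|^2P_L,\qquad
|(k*v)(\omega)|^2P_L(\omega)\leq CL\int|v|^2P_L .
\end{align}

Take $r=e^{-1/L}$ and $w_r(\zeta)=w(r\zeta)$. Then $\int|w_r|^2P_L\leq C\int|(Qw)_r|^2\leq C\|w\|^2$. Apply Eq.~\eqref{eq:smooth} to $w_r$. The choice $a(s)=\chi(s)e^s$ gives the first bound of Eq.~\eqref{eq:LP}, and a choice with $a(s)=e^s$ on $[0,1]$ gives the two upper bounds of Eq.~\eqref{eq:MT}. Applying it to $w$ itself, with $a=1$ on $[0,1]$, gives the lower bound.

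For the sum in Eq.~\eqref{eq:LP}, take any $r\in[e^{-2/L},e^{-1/L}]$. The polynomial $L^{-1}r\zeta w'(r\zeta)$ has coefficients $(t/L)r^tw_t$. It is mapped to $\phi_Lw$ by $a(s)=[\chi(s)-\chi(2s)]r^{-Ls}/s$, which is smooth uniformly in $r$ and $L$. Hence $\|\phi_Lw\|^2\leq CL^{-2}\int|Qw'|^2(re^{i\omega})$. Average over $r$ and sum over the dyadic values of $L$, whose annuli do not overlap. The sum is at most $C\int_{|\zeta|<1}|Qw'|^2(1-|\zeta|)\,dA$. With $g=Qw$ we have $Qw'=g'-gQ'/Q$. The term $g'$ contributes at most $C\|g\|^2_{\mathcal{H}^2}$ by expanding in powers of $\zeta$, and the other term does so by the Carleson bound. Finally, $\|g\|_{\mathcal{H}^2}=\|w\|$. \hfill$\square$

\subsection{Tapers and the Hurst law}

Fix a smooth function $p$ that is positive on $(0,1)$ and zero elsewhere, and define $p^\omega_t=n^{-1/2}p\big((t+\tfrac12)/n\big)e^{-it\omega}$. The modulus of $p^\omega(e^{i\omega'})$ is at most $C_N\sqrt n\,(1+n|\omega-\omega'|)^{-N}$, and at least $c\sqrt n$ when $|\omega-\omega'|\leq1/n$. By Eq.~\eqref{eq:slow},
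\begin{align}\label{eq:taper}
\|p^\omega\|^2\asymp P_n(\omega).
\end{align}
Together with Eq.~\eqref{eq:MT}, this shows that $\mathcal{K}(\omega)=\sup_{\deg w<n}|w(e^{i\omega})|^2/\|w\|^2\asymp n/P_n(\omega)$. If the second moments of the size increments have spectral measure $\nu$, then
\begin{align}
\E\,\cS=m\int\mathcal{K}\,d\nu\asymp mn\int\frac{d\nu}{P_n}.
\end{align}
In the setting of Eq.~\eqref{eq:hurst}, $P_n\asymp(|\omega|+1/n)^{1-2H_\xi}$, and $\nu$ consists of an atom $g^2$ at zero and a density $\asymp\sigma_g^2|\omega|^{1-2H_x}$. Splitting the integral at $|\omega|=1/n$ gives Eq.~\eqref{eq:hurst}.

\section{Attainment of the limit for flat spectra}\label{app:upper}

Write $\epsilon=\ln T/m$. We may assume that $\epsilon$ is smaller than a suitable constant, since Eq.~\eqref{eq:est} is trivial otherwise.

\subsection{Averaging along diagonals}

Let $L_j=2^{-j}(n-1)$, and let $J\leq C\ln T$ be the first index with $L_J\leq1$. Abbreviate $\chi_j=\chi_{L_j}$ and $\phi_j=\phi_{L_j}$, and let a tilde denote the reversal $t\mapsto n-1-t$. Since $\chi_0+\tilde\chi_0=1$, telescoping decomposes the $n\times n$ matrix of ones as
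\begin{align}\label{eq:blocks}
1\otimes1=\chi_0\otimes\chi_0+\tilde\chi_0\otimes\tilde\chi_0+\Xi+\Xi^\top,\qquad
\Xi=\chi_J\otimes\tilde\chi_J+\sum_{j<J}\big(\phi_j\otimes\tilde\chi_j+\chi_{j+1}\otimes\tilde\phi_j\big).
\end{align}
Assign each term $a\otimes b$ a scale $L$. This is $L_0$ for the first two terms, $L_J$ for the corner terms, and $L_j$ for the terms in the sum. Both factors are supported in intervals of length at most $L$.

Each term can be moved along the diagonal through $K=\lceil L/5\rceil$ consecutive shifts $s$, starting from zero, without leaving the matrix. The shifts are negative for $\tilde\chi_0\otimes\tilde\chi_0$ and for terms containing $\phi_j$, which vanishes for $t\leq L_j/5$. They are positive for $\chi_0\otimes\chi_0$ and for terms containing $\tilde\phi_j$. The corner terms have $K=1$. Define
\begin{align}
\mathcal{A}(W)_{tt'}=\sum_{a\otimes b}a(t)\,b(t')\,\frac1K\sum_sW_{t+s,t'+s}.
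\end{align}
This linear map preserves symmetry and satisfies $\mathcal{A}(\Gamma)=\Gamma$. We can write $w^\top\mathcal{A}(W)u=\tr[A(w,u)^\top W]$, where
\begin{align}
A(w,u)=\sum_{a\otimes b}\frac1K\sum_s(aw)_{[s]}(bu)_{[s]}^\top
\end{align}
and $v_{[s]}$ is the vector $v$ shifted by $s$.

\medskip\noindent\textbf{Lemma 2.} \emph{If $w_1,\dots,w_n$ is a basis of $\mathbb{R}^n$ orthonormal for $\|\cdot\|$, then for every $u\in\mathbb{R}^n$,}
\begin{align}\label{eq:HS}
\sum_k\|A(w_k,u)\|_\Gamma^2\leq C\ln T\,\|u\|^2 .
\end{align}

\noindent\emph{Proof.} The left side is the squared Hilbert--Schmidt (HS) norm of $w\mapsto A(w,u)$. For one term $a\otimes b$, consider the map $M(v)=K^{-1}\sum_sv_{[s]}(bu)_{[s]}^\top$ on vectors supported in the interval that carries $a$. Expanding the trace gives
\begin{align}
\|M(v)\|_\Gamma^2=\frac1K\iint F_K(\omega+\omega')\,|v(e^{i\omega})|^2P(\omega)\,|(bu)(e^{i\omega'})|^2P(\omega').
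\end{align}
By Eq.~\eqref{eq:MT}, the sum of $|v(e^{i\omega})|^2$ over an orthonormal basis of such vectors is at most $CL/P_L(\omega)$. By Eq.~\eqref{eq:slow}, $P/P_L$ has mean at most $C$ on every arc of length $1/L$. Since $F_K(\omega)\leq CL(1+L|\omega|)^{-2}$ and $K\asymp L$, we obtain $\|M\|_{\rm HS}\leq C\|bu\|$.

We now sum the terms in groups, using Eq.~\eqref{eq:LP} and its reversal. The terms with first factor $\phi_j$ form the composition of $w\mapsto(\phi_jw)_j$, which has operator norm at most $C$, with $(v_j)_j\mapsto\sum_jM_j(v_j)$. The latter has squared HS norm $\sum_j\|M_j\|_{\rm HS}^2\leq CJ\|u\|^2$. The terms with second factor $\phi_j$ have total HS norm at most $C\sum_j\|\phi_ju\|\leq C\sqrt J\|u\|$. The same two bounds hold for $\tilde\phi_j$. Each of the four remaining terms has HS norm at most $C\|u\|$. \hfill$\square$

\subsection{Construction of the weights}

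Following the usual sample-splitting device~\cite{Schick}, divide the systems into three groups of nearly equal size. We build the weight matrix for group 3 from groups 1 and 2. The other two are obtained by permuting the groups cyclically.

\emph{A rough spectrum from group 1.} Arrange the group in pairs. For each frequency $\omega_k=2\pi k/n$ and each pair $(i,i')$, choose a unit vector $(\lambda,\lambda')\in\mathbb{C}^2$ with $(\lambda X_i+\lambda'X_{i'})^\top p^{\omega_k}=0$. The variable $V=|(\lambda Y_i+\lambda'Y_{i'})^\top p^{\omega_k}|^2$ does not involve $\beta$. It has mean $\|p^{\omega_k}\|^2$, and $\E V^2\leq C(\E V)^2$ by Eq.~\eqref{eq:moment}.

Average these variables over blocks of a sufficiently large constant number of pairs, and take the median over blocks. By the Chebyshev and Hoeffding inequalities, the result is within a factor $2$ of $\|p^{\omega_k}\|^2$, except with probability $e^{-cm}$. Let $\hat P$ equal this value on the arc of length $2\pi/n$ centered at $\omega_k$. Define the real symmetric matrix $R$ by $w^\top Rw=\int|w|^2\hat P$, replacing it by the identity if it is singular. Equations~\eqref{eq:MT}--\eqref{eq:slow} and \eqref{eq:taper} give
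\begin{align}\label{eq:R}
C_1^{-1}\Gamma\preceq R\preceq C_1\Gamma
\end{align}
for a constant $C_1$, except with probability $ne^{-cm}\leq C/m$. From now on we condition on a matrix $R$ satisfying Eq.~\eqref{eq:R}.

\emph{A covariance from group 2.} Let $m_2$ and $\cS_2$ be the size and information of this group, and let sums over $i$ in this step run over it. Set
\begin{align}
\tilde\beta=\frac{\sum_iX_i^\top R^{-1}Y_i}{\sum_iX_i^\top R^{-1}X_i},\qquad
\hat\Gamma=\mathcal{A}\Big(\frac1{m_2}\sum_i(Y_i-\tilde\beta X_i)(Y_i-\tilde\beta X_i)^\top\Big),
\end{align}
with $\tilde\beta=0$ if $\cS_2=0$. The error $d=\tilde\beta-\beta$ satisfies $\E\,d^2\cS_2\leq C$. The event $\cG$ that Eq.~\eqref{eq:R} holds and $d^2\cS_2\leq m$ therefore has probability at least $1-C/m$. With $A=A(w,u)$,
\begin{align}\label{eq:three}
w^\top(\hat\Gamma-\Gamma)u=\frac1{m_2}\sum_i\big(\eta_i^\top A\eta_i-\tr A\Gamma\big)
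-\frac d{m_2}\sum_iX_i^\top(A+A^\top)\eta_i+\frac{d^2}{m_2}\sum_iX_i^\top AX_i .
\end{align}
The first sum is centered with variance at most $\kappa m_2\|A\|_\Gamma^2$. The second is centered with variance at most $4\cS_2\|A\|_\Gamma^2$. The third is at most $\cS_2\|A\|_\Gamma$ in modulus. On $\cG$, each term thus has second moment at most $C\|A\|_\Gamma^2/m$. Summing over $w=w_k$ and using Lemma 2,
\begin{align}\label{eq:var}
\E\big[1_{\cG}\|(\hat\Gamma-\Gamma)u\|_*^2\big]\leq C\epsilon\|u\|^2 .
\end{align}
Each term of Eq.~\eqref{eq:three}, multiplied by $1_{\cG}$, also has mean at most $C\|A\|_\Gamma/m$ in modulus. For the first this follows from Cauchy--Schwarz on $\cG^c$, and for the others from $\E\,d^2\cS_2\leq C$. Lemma 2 gives $\|A(u,u)\|_\Gamma\leq C\sqrt{\ln T}\|u\|^2$, so
\begin{align}\label{eq:bias}
\big|\E\big[1_{\cG}\,u^\top(\hat\Gamma-\Gamma)u\big]\big|\leq C\epsilon\|u\|^2 .
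\end{align}

\emph{Inversion.} Fix a smooth, compactly supported real function $\psi(s)=\int\check\psi(t)e^{its}dt$ that equals $1/s$ on a neighborhood of $[C_1^{-1},C_1]$. Define
\begin{align}
G=R^{-1/2}\Gamma R^{-1/2},\qquad \hat G=R^{-1/2}\hat\Gamma R^{-1/2},\qquad
\hat\Omega=R^{-1/2}\psi(\hat G)R^{-1/2}.
\end{align}
Then $\psi(G)=G^{-1}$. For $D=\hat G-G$, Eq.~\eqref{eq:var} gives $\E[1_{\cG}|Dv|^2]\leq C\epsilon|v|^2$ for every fixed complex vector $v$. Duhamel's formula reads
\begin{align}
\psi(\hat G)-\psi(G)=i\int\check\psi(t)\int_0^te^{i(t-s)\hat G}De^{isG}\,ds\,dt .
\end{align}
The random factor $e^{i(t-s)\hat G}$ is unitary and $e^{isG}$ is fixed. Minkowski's inequality therefore yields, for every $v\in\mathbb{R}^n$,
\begin{align}\label{eq:weights}
\E\big[1_{\cG}\|(\hat\Omega-\Gamma^{-1})v\|^2\big]\leq C\epsilon\|v\|_*^2 .
\end{align}
No bound on the operator norm of $D$ is needed here.

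Iterating Duhamel's formula once gives $\psi(\hat G)-\psi(G)=-G^{-1}DG^{-1}+E$. The remainder $E$ is an integral of operators $e^{is_1G}De^{is_2\hat G}De^{is_3G}$, with total weight at most $\int t^2|\check\psi(t)|dt$. Cauchy--Schwarz gives $\E[1_{\cG}|v^\top Ev|]\leq C\epsilon|v|^2$. Treating the linear term by Eq.~\eqref{eq:bias} with $u=\Gamma^{-1}v$, we obtain
\begin{align}\label{eq:wbias}
\big|\E\big[1_{\cG}\,v^\top(\hat\Omega-\Gamma^{-1})v\big]\big|\leq C\epsilon\|v\|_*^2 .
\end{align}

\subsection{Proof of Theorem 2}

Let $\hat\Omega_i$ be the weight matrix for the group containing system $i$, and put
\begin{align}
\hat\cS=\sum_iX_i^\top\hat\Omega_iX_i,\qquad \hat\beta=\hat\cS^{-1}\sum_iX_i^\top\hat\Omega_iY_i .
\end{align}
If $\hat\cS\leq0$, take $\hat\beta$ to be the least-squares slope of the increments. Define
\begin{align}
Z=\sqrt{\cS}(\hat\beta_{\GLS}-\beta),\quad \Delta=\sqrt{\cS}(\hat\beta-\hat\beta_{\GLS}),\quad
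\Theta=\hat\cS/\cS-1,\quad U=\cS^{-1/2}\sum_iX_i^\top(\hat\Omega_i-\Gamma^{-1})\eta_i .
\end{align}
Then $\E Z^2=1$, and $(1+\Theta)\Delta=U-Z\Theta$ when $\hat\cS>0$.

Let $\bar U$ and $\bar\Theta$ be obtained by multiplying each group's contribution by the indicator of the event $\cG$ for its weights. They equal $U$ and $\Theta$ except with probability $C/m$. Each group is independent of its own weights and of that event. Equation~\eqref{eq:weights}, Cauchy--Schwarz and Eq.~\eqref{eq:wbias} therefore give
\begin{align}\label{eq:moments}
\E\bar U^2\leq C\epsilon,\qquad \E\bar\Theta^2\leq C\epsilon,\qquad |\E\bar\Theta|\leq C\epsilon .
\end{align}
In particular $\Pr(|\Theta|>1/2)\leq C\epsilon$. On the complementary event, $|\Delta|\leq2|U|+2|Z\Theta|$. Since $\E|Z\bar\Theta|\leq C\sqrt\epsilon$, Eq.~\eqref{eq:est} follows. \hfill$\square$

\subsection{Proof of Theorem 1(a)}

Let the deviations be Gaussian. Adding a common multiple of $X_i$ to every $Y_i$ changes neither the weights nor $\Delta$. Thus $(\Delta,\Theta)$ is a function of the GLS residuals and is independent of $Z\sim\mathcal{N}(0,1)$. Reversing the sign of all deviations shows that $(\Delta,\Theta)$ and $(-\Delta,\Theta)$ have the same law.

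Independence, Eq.~\eqref{eq:moments} and the bound on $|\Delta|$ above give $\E\min\{1,\Delta^2+\Theta^2\}\leq C\epsilon$. Hence the event $\mathcal{E}=\{|\Delta|\leq1,\ |\Theta|\leq1/2\}$ has probability at least $1-C\epsilon$, and $\E[1_{\mathcal{E}}\Delta]=0$. Also $|\E[1_{\mathcal{E}}\Theta]|\leq C\epsilon$, because $\E[|\bar\Theta|1_{|\bar\Theta|>1/2}]\leq2\E\bar\Theta^2$.

Reject $\beta_0$ when $\hat\cS>0$ and $\hat\cS^{1/2}(\hat\beta-\beta_0)>z'$, where $z'\in[z,z+1]$. At $\beta=\beta_0+h/\sqrt{\cS}$, a second-order Taylor expansion shows that the rejection probability is
\begin{align}
\E\Big[1_{\mathcal{E}}\,\Phi\Big(h+\Delta-\frac{z'}{\sqrt{1+\Theta}}\Big)\Big]+O(\epsilon)=\Phi(h-z')+O(\epsilon),
\end{align}
uniformly in $h$, $X$ and $P\in\cF_\Lambda$. For a large enough constant $C_2$, the choice $z'=z+C_2\epsilon$ gives level at most $\alpha$, and power at least $1/2$ at $h=z+2C_2\epsilon$. \hfill$\square$

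\section{The logarithmic lower bound}\label{app:lower}

\subsection{Spectra close to a random walk}

Let $n'=\lfloor n/2\rfloor$ and $J=\lfloor\log_2n'\rfloor-1$, so that $J\asymp\ln T$. For a small constant $c_0$, put
\begin{align}
\tau^2=c_0/\max\{m,J\},\qquad \rho=J\tau^2=c_0\min\{1,J/m\}.
\end{align}
The constants in this subsection and the next are absolute, which lets us choose $c_0$ last. For $K=2,4,\dots,2^J$ and $K\leq k<2K$, define
\begin{align}
b_k=\frac\tau K\Big(1-\Big|\frac{2k}K-3\Big|\Big)\sum_{l=0}^{K-1}\theta_{Kl}\Big(\cos\frac{2\pi kl}K+\sin\frac{2\pi kl}K\Big),
\end{align}
and set $b_k=0$ for all other $k\geq0$. The $n'\times n'$ Hankel matrix $B(\theta)_{tt'}=b_{t+t'}$ is linear in $\theta$, and we write it as $\sum_a\theta_aB_a$. With $e_0$ the first coordinate vector,
\begin{align}\label{eq:hankel}
\|B(\theta)\|_F^2\leq2\tau^2|\theta|^2,\qquad
\frac\rho3\leq\sum_a|B_a^\top e_0|^2\leq\rho,\qquad
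\|B(\theta)\|_{\rm op}\leq4\sqrt\rho\ \text{ if all }|\theta_a|\leq1 .
\end{align}
The first two bounds hold because the $K\times K$ matrix of cosines plus sines is $\sqrt K$ times an orthogonal matrix, and the squared triangular window sums to between $K/3$ and $K$.

For the third, the identity $\sum_{l=0}^{K-1}F_{K/2}(\omega+2\pi l/K)=K$ gives $|\sum_{K\leq k<2K}b_ke^{ik\omega}|\leq\sqrt2\tau$. So the Hankel matrix of one scale has norm at most $\sqrt2\tau$. Split it into its rows $t\geq K/2$ and the rest. The first part has its rows in $[K/2,2K)$, and the second has its columns there. Each index lies in at most two of these ranges, so each kind of part sums over scales to a matrix of norm at most $2\tau\sqrt J$. This is a matrix form of a dyadic block criterion for bounded mean oscillation (cf.\ Ref.~\cite{Sledd}).

Nehari's theorem~\cite{Nehari} states that a bounded Hankel matrix $(b_{t+t'})$ has a symbol $\varphi$, with Fourier coefficient $b_k$ at $-k$ for all $k\geq0$, whose supremum norm equals the norm of the matrix. By symmetrizing, we may take all its coefficients real. Then
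\begin{align}
P_\theta(\omega)=1+2\operatorname{Re}\big[e^{i(n-1)\omega}\varphi(\omega)\big]
\end{align}
is even and satisfies $|P_\theta-1|\leq8\sqrt\rho$, so it lies in $\cF_\Lambda$ for small $c_0$. Its covariance matrix $\Gamma_\theta$ is the identity plus two corner blocks: entries $t$ and $n-1-t'$ of $\eta_i$ have covariance $B(\theta)_{tt'}$ for $t,t'<n'$.

\subsection{Uncertainty in the optimal predictor}

Under the hypothesis of Theorem 1(b), every $X_i$ is a multiple of $e_0$. After rotating the systems and shifting and rescaling $\beta$, we may assume that $\beta_0=0$, $X_1=e_0$ and $X_i=0$ for $i>1$. Write $Y_1=(y,y')$ with $y$ its first entry, and let $\mathcal{D}=(y',Y_2,\dots,Y_m)$. The law of $\mathcal{D}$ does not depend on $\beta$.

Given $\theta$ and $\mathcal{D}$, we have $y\sim\mathcal{N}(\beta+\mu_\theta,v_\theta)$, and $\cS=1/v_\theta$. Let $q$ be the last $n'$ entries of $Y_1$ in reverse order, and let $\ell_a=e_0^\top B_aq$. The Gaussian conditioning formulas and $\|\Gamma_\theta-I\|_{\rm op}\leq4\sqrt\rho$ give
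\begin{align}\label{eq:mu}
|v_\theta-1|\leq C\rho,\qquad \E(\mu_\theta-\ell^\top\theta)^2\leq C\rho^2,\qquad \E\mu_\theta^4\leq C\rho^2 .
\end{align}

Draw the $\theta_a$ independently with density $\cos^2(\pi\theta_a/2)$ on $[-1,1]$. We adapt the van Trees argument~\cite{Gill} to the random direction $\ell$. The vector $q$ is standard normal and independent of $\theta$, and it determines $\ell$. Let $\Psi$ be the derivative, in $\theta$ and in direction $\ell$, of the log joint density of $(\theta,\mathcal{D})$ given $q$. Integration by parts gives
\begin{align}\label{eq:parts}
\E\big[(\ell^\top\theta-\E[\ell^\top\theta\mid\mathcal{D}])\,\Psi\big]=-\E|\ell|^2,\qquad \rho/3\leq\E|\ell|^2\leq\rho .
\end{align}

The score $\Psi$ has three uncorrelated parts. Given $q$, the prior contributes variance $\pi^2|\ell|^2$, and systems $2,\dots,m$ contribute at most $Cm\|B(\ell)\|_F^2\leq C|\ell|^2$. The remaining entries of $y'$ have conditional law $\mathcal{N}(B'q,I-B'B'^\top)$, where $B'$ is $B(\theta)$ without its first row, padded by a zero row if $n$ is odd. They contribute at most $C(|B(\ell)q|^2+\|B(\ell)\|_F^2)$. By Wick's formula,
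\begin{align}
\E|B(\ell)q|^2\leq\Big|\sum_aB_aB_a^\top e_0\Big|^2+2\,\E\|B(\ell)\|_F^2\leq(16\rho)^2+4\tau^2\rho .
\end{align}
Here we used that $\sum_aB_aB_a^\top$ is the average of $B(\theta)B(\theta)^\top$ over all sign vectors $\theta$. Thus $\E\Psi^2\leq C\rho$, and Cauchy--Schwarz in Eq.~\eqref{eq:parts} gives $\E\Var(\ell^\top\theta\mid\mathcal{D})\geq c\rho$. By Eq.~\eqref{eq:mu}, the same bound holds for $\mu_\theta$ when $c_0$ is small.

Let $\theta$ and $\theta'$ be independent draws from the posterior given $\mathcal{D}$. The difference $\mu_\theta-\mu_{\theta'}$ has second moment at least $c\rho$ and fourth moment at most $C\rho^2$. The Paley--Zygmund and Markov inequalities give
\begin{align}\label{eq:PZ}
\Pr\big(c\sqrt\rho\leq|\mu_\theta-\mu_{\theta'}|\leq C\sqrt\rho\big)\geq c .
\end{align}

\subsection{Proof of Theorem 1(b)}

Fix $h\in[z,z+1]$ and a test $\phi(y,\mathcal{D})\in[0,1]$ of level $\alpha$ for every $P_\theta$. Let $p_0$ and $p_1$ be the conditional densities of $y$ at $\beta=0$ and $\beta=h\sqrt{v_\theta}$. For known $\theta$, the most powerful test rejects when $y>t_\theta=\mu_\theta+z\sqrt{v_\theta}$, and it has power $\Phi(h-z)$. With $\lambda=e^{hz-h^2/2}$, the Neyman--Pearson argument gives
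\begin{align}
\Phi(h-z)-\mathrm{power}_\theta(\phi)\geq\E_\theta\int\big|\phi-1_{y>t_\theta}\big|\,|p_1-\lambda p_0|\,dy .
\end{align}
For $|y-t_\theta|\leq1$ we have $|p_1-\lambda p_0|\geq c|y-t_\theta|$.

Average over the prior, and write the result as half the sum of the contributions of $\theta$ and $\theta'$. Between $t_\theta$ and $t_{\theta'}$ the two indicators disagree. If $|t_\theta-t_{\theta'}|\leq1$, the two integrals therefore sum to at least $c|t_\theta-t_{\theta'}|^2$, whatever $\phi$ is. For small $c_0$, Eq.~\eqref{eq:mu} gives $c\sqrt\rho\leq|t_\theta-t_{\theta'}|\leq1$ on the event in Eq.~\eqref{eq:PZ}. So for some $\theta$ the power is at most $\Phi(h-z)-c\rho$. This is below $1/2$ when $h-z<c\rho$. Values $h<z$ cannot be resolved even for a known spectrum, which proves Eq.~\eqref{eq:lower}. \hfill$\square$

\section{The resolution limit over all spectra}\label{app:all}

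We prove Theorem 3. Take $\beta_0=0$, and let $Y$ be the matrix with rows $Y_i^\top$. Every positive definite symmetric Toeplitz matrix is the covariance of an autoregression, so $\Gamma$ ranges over all such matrices. Let $\mathcal{V}_+$ and $\mathcal{V}_-$ be the spaces of vectors that are even and odd under reversal. Their dimensions $n_\pm$ are $\lceil n/2\rceil$ and $\lfloor n/2\rfloor$.

\subsection{Attainment}

Suppose $\gamma<1$. Since $\Gamma$ commutes with reversal, the even and odd parts of the data form two independent panels $(X_\pm,Y_\pm)$ with covariances $\Gamma_\pm$~\cite{Nitzberg}. With $W_\pm=Y_\pm^\top Y_\pm$, define
\begin{align}
N=\sum_\pm(m-n_\pm)\tr(X_\pm W_\pm^{-1}Y_\pm^\top),\qquad
N_0=\sum_\pm\tr(X_\pm\Gamma_\pm^{-1}Y_\pm^\top).
\end{align}
Under the null, the law of the data is unchanged by $Y_\pm\mapsto O_\pm Y_\pm$, with $O_\pm$ independent uniform $m\times m$ orthogonal matrices. Reject when $N$ exceeds the $1-\alpha$ quantile of its distribution over these rotations. This test has level at most $\alpha$ for every $\Gamma$.

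Over the rotations, $N$ and $N_0$ are linear in $O_\pm$, with
\begin{align}
\Var N&=\frac1m\sum_\pm(m-n_\pm)^2\tr(X_\pm W_\pm^{-1}X_\pm^\top),\qquad
\operatorname{Cov}(N,N_0)=\frac1m\sum_\pm(m-n_\pm)\tr(X_\pm\Gamma_\pm^{-1}X_\pm^\top),\nonumber\\
\Var N_0&=\frac1m\sum_\pm\tr(X_\pm\Gamma_\pm^{-1}W_\pm\Gamma_\pm^{-1}X_\pm^\top).
\end{align}
For a fixed $v\neq0$, the Wishart law gives $v^\top\Gamma_\pm^{-1}v/v^\top W_\pm^{-1}v\sim\chi^2_{m-n_\pm+1}$ and $v^\top W_\pm v/v^\top\Gamma_\pm v\sim\chi^2_m$. Apply these row by row. After division by $\cS$, the three quantities converge in $L^1$ to $1-\gamma$, $1-\gamma$ and $1$, along any sequence of $X$ and $\Gamma$.

A linear function of a uniform $m\times m$ orthogonal matrix, scaled to unit variance, is within $2\sqrt3/(m-1)$ of the standard normal in total variation~\cite{Meckes}. Hence $(N,N_0)/\sqrt{\cS}$ is asymptotically normal, and the critical value divided by $\sqrt{\cS}$ tends in probability to $z\sqrt{1-\gamma}$. The log likelihood ratio at $\beta=h/\sqrt{\cS}$ is exactly $hN_0/\sqrt{\cS}-h^2/2$. By Le Cam's third lemma~\cite{vdV}, the power tends to $\Phi(h\sqrt{1-\gamma}-z)$. This gives the upper bound in Eq.~\eqref{eq:all}.

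\subsection{Impossibility}

For $n=1$ the bound $z^*\geq z$ suffices, so let $n\geq2$. Choose $\mathcal{V}\in\{\mathcal{V}_+,\mathcal{V}_-\}$ on which $X$ does not vanish, and put $d=\dim\mathcal{V}-1$. This space contains one of the polynomials $1\pm\zeta^{n-1}$, whose roots are simple and lie on the unit circle. The roots of any $u\in\mathcal{V}$ are symmetric under $\zeta\mapsto1/\bar\zeta$. So for all $u$ in a nonempty open subset of $\mathcal{V}$, the $n-1$ roots are simple and lie on the circle.

For such $u$ we use the classical line-spectrum matrix~\cite{Pisarenko}
\begin{align}
\Gamma(u)_{tt'}=\sum_{\zeta:\,u(\zeta)=0}\zeta^{t-t'} .
\end{align}
It is real, Toeplitz and continuous in $u$. Since $w^\top\Gamma(u)w=\sum_{u(\zeta)=0}|w(\zeta)|^2$, it is positive semidefinite with kernel $\mathbb{R}u$. Choose such a vector $u_0$ with $|u_0|=1$ and $Xu_0\neq0$, and put $e=Xu_0/|Xu_0|$. For $b\in\mathcal{V}\cap u_0^\perp$ and small $\tau>0$, take
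\begin{align}
\Gamma=\Gamma(u_0+\tau b)+\tau^2I,\qquad\text{so that}\qquad \tau^2\cS\to|Xu_0|^2\quad(\tau\to0).
\end{align}

Let the columns of $M$ be an orthonormal basis of $u_0^\perp$. The data are equivalent to $y=Yu_0/\tau$ and $Y'=YM$, and $y+Y'M^\top b=Y(u_0+\tau b)/\tau$. Let $\tau\to0$ with $m$, $n$ and $b$ fixed and $\beta=h/\sqrt{\cS}$, where $h=0$ gives the null. The vector $y+Y'M^\top b$ has mean tending to $he$ and covariance tending to $I_m$, and its covariance with $Y'$ tends to zero. The rows of $Y'$ have mean tending to zero and covariance tending to $M^\top\Gamma(u_0)M\succ0$. The data therefore converge in total variation to
\begin{align}\label{eq:limit}
y=he-Y'M^\top b+\varepsilon,\qquad \varepsilon\sim\mathcal{N}(0,I_m)\ \text{independent of }Y',
\end{align}
where the law of $Y'$ depends on neither $h$ nor $b$.

Give $b$ a centered isotropic Gaussian prior of variance $s^2$. For values of $b$ too large for the construction at a given $\tau$, use $\Gamma=I$. By dominated convergence, the mixture laws also converge in total variation. The power that a level-$\alpha$ test guarantees is thus at most the Neyman--Pearson power between the two mixtures of Eq.~\eqref{eq:limit}.

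Given $Y'$, these mixtures are Gaussian with a common covariance. As $s\to\infty$, their squared Mahalanobis distance decreases to $h^2|e_\perp|^2$. Here $e_\perp$ is the component of $e$ orthogonal to $\{Y'M^\top b:b\in\mathcal{V}\cap u_0^\perp\}$, which is a uniformly random subspace of $\mathbb{R}^m$ of dimension $\min\{d,m\}$.

If $T\geq2m+3$, then $d\geq m$ and $e_\perp=0$, so the guaranteed power is at most $\alpha$ for every $h$. In general, $d/m\to\gamma$ gives $|e_\perp|^2\to(1-\gamma)_+$ in probability. The guaranteed power is then at most $\Phi\big(h\sqrt{(1-\gamma)_+}-z\big)+o(1)$, uniformly for bounded $h$. This completes the proof. \hfill$\square$

\begin{thebibliography}{99}
\bibitem{West} G. B. West, J. H. Brown, and B. J. Enquist, Science \textbf{276}, 122 (1997).
\bibitem{Bettencourt} L. M. A. Bettencourt, Science \textbf{340}, 1438 (2013).
\bibitem{Kirkley} A. Kirkley, Detectability limits of scaling laws, arXiv:2609.21638 (2026).
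\bibitem{Hannan} E. J. Hannan, Regression for time series, in \emph{Time Series Analysis}, edited by M. Rosenblatt (Wiley, 1963).
\bibitem{Hidalgo} J. Hidalgo and P. M. Robinson, Econometrica \textbf{70}, 1545 (2002).
\bibitem{Kiefer} N. M. Kiefer, J. Econometrics \textbf{14}, 195 (1980).
\bibitem{Bai} J. Bai, S. H. Choi, and Y. Liao, Feasible generalized least squares for panel data with cross-sectional and serial correlations, arXiv:1910.09004 (2019).
\bibitem{RMB} I. S. Reed, J. D. Mallett, and L. E. Brennan, IEEE Trans. Aerosp. Electron. Syst. \textbf{10}, 853 (1974).
\bibitem{Kelly} E. J. Kelly, IEEE Trans. Aerosp. Electron. Syst. \textbf{22}, 115 (1986).
\bibitem{Nitzberg} R. Nitzberg, IEEE Trans. Aerosp. Electron. Syst. \textbf{16}, 124 (1980).
\bibitem{Fuhrmann} D. R. Fuhrmann, IEEE Trans. Signal Process. \textbf{39}, 2194 (1991).
\bibitem{Cheng} Z. Cheng, S. Chen, and D. Song, Fundamental limits of adaptive beamforming under finite training, arXiv:2609.06136 (2026).
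\bibitem{Eldar} Y. C. Eldar, J. Li, C. Musco, and C. Musco, Sample efficient Toeplitz covariance estimation, arXiv:1905.05643 (2019).
\bibitem{Hruscev} S. V. Hru\v{s}\v{c}ev, Proc. Amer. Math. Soc. \textbf{90}, 253 (1984).
\bibitem{Hualde} P. M. Robinson and J. Hualde, Econometrica \textbf{71}, 1727 (2003).
\bibitem{Mastroianni} G. Mastroianni and V. Totik, Constr. Approx. \textbf{16}, 37 (2000).
\bibitem{Stromberg} J.-O. Str\"omberg and A. Torchinsky, \emph{Weighted Hardy Spaces} (Springer, 1989).
\bibitem{Garnett} J. B. Garnett, \emph{Bounded Analytic Functions} (Springer, 2007).
\bibitem{Schick} A. Schick, Ann. Statist. \textbf{14}, 1139 (1986).
\bibitem{Sledd} W. T. Sledd, Michigan Math. J. \textbf{28}, 259 (1981).
\bibitem{Nehari} Z. Nehari, Ann. of Math. \textbf{65}, 153 (1957).
\bibitem{Gill} R. D. Gill and B. Y. Levit, Bernoulli \textbf{1}, 59 (1995).
\bibitem{Meckes} E. Meckes, Trans. Amer. Math. Soc. \textbf{360}, 5355 (2008).
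\bibitem{vdV} A. W. van der Vaart, \emph{Asymptotic Statistics} (Cambridge University Press, 1998).
\bibitem{Pisarenko} V. F. Pisarenko, Geophys. J. R. Astron. Soc. \textbf{33}, 347 (1973).
\end{thebibliography}

\end{document}
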